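\documentclass[conference,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{property}{Property}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}

\newcommand{\E}{\mathbb{E}}
\newcommand{\RV}{\mathit{RV}}
\newcommand{\Stop}{\mathrm{stop}}
\newcommand{\Skip}{\mathrm{skip}}

\begin{document}

\title{Prrr without Backward Induction:\\ A Short Proof of the Equilibrium Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Smart contracts pay \emph{publishers} for reports, and publishers can bribe the \emph{validators} who decide which reports reach the blockchain.
The Prrr protocol of Chen, Ke, Deng, and Eyal discourages bribery by giving each report a random value.
Their main theorem says that following Prrr is a subgame-perfect equilibrium when the values satisfy two conditions, Reward Monotonicity and Skipping Resistance.
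They prove it by backward induction.

We derive the theorem, in the same game and under the same conditions, from one inequality.
Whatever a deviating publisher does in a step, her expected revenue from that step is at most her honest payoff times the probability that the step includes a report.
Reports are included only once, so no strategy beats the honest payoff.
The proof covers coalitions of publishers without change, and a few more lines cover collusion with the first validator.
We also shorten the proof of the companion impossibility theorem for fair symmetric protocols.
\end{abstract}

\section{Introduction}

Many \emph{smart contracts} cannot act until somebody tells them that an event has occurred.
A \emph{publisher} supplies this information in a \emph{report}, a \emph{validator} places the report in a block, and the contract pays a reward.
Since any one report will do, publishers have a reason to bribe the validator to prefer theirs.
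Chen, Ke, Deng, and Eyal~\cite{prrr} formalize the design of such rewards as the \emph{reporting problem}.

Their paper is the starting point of ours~(\S\ref{sec:related}), and we adopt its model~(\S\ref{sec:model}): a finite sequence of steps, each with a new validator and fresh randomness.
They first show that a fair, incentive-compatible protocol that treats reports as interchangeable, and promptly includes between one and $C$ of them, leaves publishers nothing once there are more than $C$ reports.
We recover this from a standard property of menu auctions~(\S\ref{sec:impossibility}).

Their remedy is \emph{Prrr}~(\S\ref{sec:protocol}).
Reports receive random values, the validator is paid the second-highest value, and the owner of the best report is paid the gap between the top two.
Their main theorem states that following Prrr is a Subgame-Perfect Nash Equilibrium (SPNE), provided that the expected gap is nondecreasing in the number of reports and smaller than the minimum value~$r$.
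A proof must handle a publisher who withholds reports, buys a different block, and pays validators to leave blocks empty so that the values are drawn again, in any combination.

We bound all such strategies at once~(\S\ref{sec:ic}).
Let $u$ be the publisher's honest payoff.
A draw of the values is worth at most $u$ to her, and having it discarded costs at least $r\ge u$.
Hence, in every step,
\[
\E[\text{her revenue}]\le u\cdot\Pr[\text{the block is nonempty}].
\]
There is at most one nonempty block, so summing over the steps proves the theorem.
The argument needs no induction, continuation values, or special treatment of the last step.

In summary, we give:
(1)~a direct proof of the equilibrium theorem, which also covers publisher coalitions and Sybil attacks;
(2)~short consequences of that proof for collusion with the first validator and, for nonconstant values, a deviator who does not own every report, and ties broken in favor of the protocol, for the stability of the equilibrium; and
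(3)~a short proof of the impossibility theorem.
No proof below relies on a result from~\cite{prrr}.

\section{Related Work}\label{sec:related}

The model, the protocol, both theorems, and the robustness claims are due to Chen et al.~\cite{prrr}.
Theirs is the only earlier proof of the equilibrium theorem that we know of.
It rewrites blocks using a dummy report, compares each bribing action with a bribe-free one, and carries this comparison through a backward induction.
Publisher collusion is then reduced to an auxiliary game, while validator collusion and stability each receive their own case analysis.

We keep three of their ideas: a publisher's expected share grows with the number of reports she publishes; a briber earns at most her joint revenue with the validator minus what the validator can secure alone; and an empty block costs a bribe of at least~$r$.
Our contribution is to combine them into a bound by the stopping probability, which makes the induction and the auxiliary constructions unnecessary.

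The underlying tools are classical.
Prrr's payments are modeled on the second-price auction~\cite{vickrey}.
We write them as a price plus a surplus for each report, as in the core of the assignment game~\cite{shapley}.
Each step is a menu auction in the sense of Bernheim and Whinston~\cite{bw}, who show that an equilibrium action maximizes the joint payoff of the auctioneer and any one bidder.
Bergemann and V\"alim\"aki~\cite{bv} study dynamic menu auctions.
Paying for another draw is the setting of the house-hunting problem of optimal stopping (see~\cite{fk}), and our summation over steps is the argument behind Wald's identity~\cite{wald}.

In the blockchain literature, side contracts with block producers are central to transaction fee mechanism design~\cite{roughgarden,chungshi}.
More recently, Mouallem et al.~\cite{alerting} study an adversary who pays nodes to suppress alerts, and Bahrani et al.~\cite{procurement} study the purchase of proofs from partly malicious suppliers.
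Both analyze games different from that of Prrr.

\section{The Reporting Problem}\label{sec:model}

We recall the participants~(\S\ref{sec:participants}), the order of play~(\S\ref{sec:progress}), and the design goals~(\S\ref{sec:goal}) from~\cite{prrr}.

\subsection{Participants}\label{sec:participants}

There are $N\ge1$ reports, each owned by one of the publishers $P_1,\dots,P_n$.
They are generated before play begins, so we ignore their cost.
There are $m$ steps, and step~$k$ has its own validator~$V^k$, who acts only in that step.
Every participant maximizes her expected revenue.

\subsection{System Progress}\label{sec:progress}

A step has three phases.

\emph{Publication.}
Each publisher $P_j$ publishes a subset of her reports and a \emph{bribe function} $\beta_j(I,S)\ge0$.
This is the amount she will pay the validator for block~$I$ if the random string is~$S$.
Transaction fees are a special case of bribes.

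\emph{Inclusion.}
The string $S$ is drawn from a fixed distribution, independently of everything so far.
The validator sees $S$ and the publishers' actions and picks a \emph{block}~$I$, a possibly empty list of distinct published reports.

\emph{Processing.}
The contract pays nonnegative rewards, determined by $I$ and~$S$, to the validator and to the owners of the reports in~$I$.
A nonempty block ends the game.

A validator's revenue is her reward plus the bribes she receives.
A publisher's revenue is her rewards minus the bribes she pays, summed over the steps.

\subsection{Goal}\label{sec:goal}

A \emph{protocol} fixes the rewards and prescribes pure actions for the participants.
It is \emph{incentive compatible} if, however the reports are divided, no participant gains by deviating, where validators answer any offers with a revenue-maximizing block.
The remaining goals concern the prescribed play.
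A protocol is \emph{fair} if each publisher's expected revenue is the number of her reports times a quantity that depends only on~$N$.
It is \emph{$C$-efficient} if at most $C$ reports are included, and it satisfies \emph{progress} if the first block is nonempty.

\section{Impossibility for Symmetric Protocols}\label{sec:impossibility}

This section explains why Prrr distinguishes between reports.
The later sections do not depend on it.

\begin{definition}[Symmetry]
A protocol is \emph{symmetric} if two conditions hold for each string.
First, the validator's reward and the reward at each position of a block depend only on the block's length.
Second, the prescribed bribe of $P_j$ is the same for any two blocks of equal length that agree wherever either holds a report of~$P_j$.
\end{definition}

The following is Theorem~1 of~\cite{prrr}.
Fairness is assumed there in the surrounding text and used in the proof, so we list it in the statement.

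\begin{theorem}\label{thm:impossibility}
If a symmetric protocol is incentive compatible, fair, and $C$-efficient and satisfies progress, then every publisher has zero expected revenue whenever $N>C$.
\end{theorem}

As in~\cite{prrr}, an excluded publisher can take over a profitable position.
The joint-payoff condition of Bernheim and Whinston~\cite{bw}, which we reprove, reduces this deviation to a one-line calculation.

\begin{proof}
By fairness we may take $N$ publishers, with $P_j$ owning only report~$j$.
Their common expected revenue is nonnegative, since each could refrain from bribing.
Suppose it is positive.
By progress, all of them then publish in step~1.
Let $\pi_j(I)$ and $\pi_V(I)$ be the revenues of $P_j$ and $V^1$ from block~$I$ under the prescribed bribes, and let $I^*$ be the chosen block.
All of these depend on~$S$.

For every $j$, almost surely, $I^*$ maximizes $\pi_j+\pi_V$ among nonempty blocks.
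Indeed, for each string let $J$ be a maximizer, and let $\Delta\ge0$ be its advantage over~$I^*$.
If $P_j$ raises her bribe for $J$ by $\pi_V(I^*)-\pi_V(J)+\varepsilon$, then $J$ becomes the validator's only best response and $P_j$ gains $\Delta-\varepsilon$.
Thus $\E[\Delta]\le\varepsilon$ for every $\varepsilon>0$, and $\Delta=0$ almost surely.

Fix a string for which this holds for all $j$ and $\pi_1(I^*)>0$.
Then $I^*$ contains report~1 and, as $N>C$, omits some report, say~2.
Let $I'$ be $I^*$ with report~2 in place of report~1.
By symmetry, $P_2$ inherits the reward of~$P_1$, while the validator's reward and the bribes of $P_3,\dots,P_N$ stay the same.
The bribe of $P_2$ cancels in $\pi_2+\pi_V$.
This sum therefore rises by $\pi_1(I^*)+\beta_1(I',S)>0$, a contradiction.
\end{proof}

\section{The Prrr Protocol}\label{sec:protocol}

We describe the payments of Prrr~(\S\ref{sec:rewards}) and the two conditions it places on the random values~(\S\ref{sec:conditions}).

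\subsection{Random Values and Rewards}\label{sec:rewards}

A \emph{random-value function} gives report~$i$ the value $v_i=\RV(i,S)\ge r$, where $r>0$ is the minimum value, written $r_{\min}$ in~\cite{prrr}.
As there, reports are symmetric before $S$ is drawn: permuting them leaves the joint distribution of their values unchanged.
Independent, identically distributed values obtained from a random oracle are an example.

The contract pays only the validator and the owner of the block's first report, as follows.
\begin{center}
\small
\begin{tabular}{lcc}
\hline
Block & Validator & Owner of $i$\\
\hline
empty & $0$ & none\\
$(i)$ & $r$ & $v_i-r$\\
$(i,l)$ with $v_i\ge v_l>r$ & $v_l$ & $v_i-v_l$\\
any other $(i,\dots)$ & $0$ & $v_i-r$\\
\hline
\end{tabular}
\end{center}

Given a nonempty set $Y$ of published reports, let $s$ be their second-highest value, counted with multiplicity, with $s=r$ if $|Y|=1$.
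The \emph{Prrr block} lists the highest-valued report, followed by the runner-up if $s>r$.
Ties are broken by hash.
Prrr asks publishers to publish everything without bribes, and asks validators to choose the Prrr block.

We need three facts from the table.
Write $x^+=\max\{x,0\}$.

\begin{observation}\label{obs}
For every nonempty $Y$ and every string:
\begin{enumerate}
\item[(a)] The Prrr block pays the validator $s\ge r$, and no block pays her more.
\item[(b)] The Prrr block pays $(v_i-s)^+$ for each report $i\in Y$.
\item[(c)] A block that starts with $i$ pays at most $v_i$ in total.
\end{enumerate}
\end{observation}

For (a), the third row pays the validator the smaller of two reports' values, and the other rows pay her at most~$r$.
For~(b), only the top value can exceed~$s$.
For (c), add the two columns.

\subsection{Conditions for Incentive Compatibility}\label{sec:conditions}

Let $R(q)$ be the expected total reward of the publishers from the Prrr block when $q$ reports are published.
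This is $\mathit{RAllPub}(q)$ in~\cite{prrr}.
By Observation~\ref{obs}(b) and the symmetry of the values,
\begin{equation}\label{eq:share}
\E[(v_i-s)^+]=R(|Y|)/|Y|\qquad\text{for all } i\in Y.
\end{equation}
Let $N_{\max}\ge N$ bound the number of reports.

\begin{property}[Reward Monotonicity]\label{prop:mono}
$R(q)$ is nondecreasing for $1\le q\le N_{\max}$.
\end{property}

\begin{property}[Skipping Resistance]\label{prop:skip}
$R(q)<r$ for $1\le q\le N_{\max}$.
\end{property}

For example, the logarithmic value function of~\cite{prrr} makes the variables $v_i-r$ independent exponentials of rate~$\lambda$.
By memorylessness $R(q)=1/\lambda$ for all~$q$, so both properties hold when $\lambda>1/r$.

\section{Incentive Compatibility of Prrr}\label{sec:ic}

We specify how validators respond to offers~(\S\ref{sec:br}), prove the equilibrium theorem~(\S\ref{sec:eq}), and read its robustness off the same proof~(\S\ref{sec:robust}).

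\subsection{Best Response}\label{sec:br}

A strategy profile must say what a validator does when she is offered a bribe.
As in~\cite{prrr}, she maximizes her revenue.

\begin{definition}[Prrr Profile]
In a \emph{Prrr profile}, after every history, each publisher publishes all her reports and offers no bribe, and each validator chooses a block of maximum revenue.
If some report is published and no bribe is offered, she chooses the Prrr block.
\end{definition}

Such profiles exist, because there are finitely many blocks and the Prrr block is optimal without bribes (Observation~\ref{obs}(a)).
Validators may break all other ties arbitrarily, even in favor of a deviator.

\subsection{Prrr Equilibrium}\label{sec:eq}

The first sentence below is Theorem~2 of~\cite{prrr}.

\begin{theorem}\label{thm:main}
If the random-value function satisfies Reward Monotonicity and Skipping Resistance, then every Prrr profile is an SPNE.
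Moreover, in no subgame can a set of publishers raise their total expected revenue by deviating jointly.
\end{theorem}

The idea is that a step earns at most $u$ per unit of stopping probability, and the whole game has only one such unit.

\begin{proof}
Validators best-respond by definition.
Regard the deviating publishers as one player~$P$, whose bribe and revenue are the sums of theirs and who owns $a$ of the $N$ reports.
It suffices to consider subgames that begin at the start of a step, since once $P$ has acted in a step, changing her strategy affects only later steps.
In such a subgame, by Equation~\ref{eq:share}, following the protocol earns her
\[
u=\frac aN\,R(N),
\]
and $0\le u\le r$ by Skipping Resistance.

Let $P$ play any strategy, possibly adaptive and randomized.
Say that a step \emph{stops} if its block is nonempty and \emph{skips} otherwise.
Fix a step, condition on the history that reaches it and on the action of $P$ in it, and let $\rho$ be her revenue in this step.
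We claim that
\begin{equation}\label{eq:key}
\E[\rho]\le u\Pr[\Stop].
\end{equation}
This implies the theorem.
Averaged over histories and actions, it bounds her expected revenue from step~$k$ by $u$ times the probability that step~$k$ is reached and stops.
These events are disjoint, so her total is at most~$u$.

To prove the claim, let $X$ be the reports published by $P$ and $Y$ those published by everyone.
If $Y$ is empty, then $\rho\le0$ and the claim holds.
Otherwise put $h=\sum_{i\in X}(v_i-s)^+$.
Since $|Y|=|X|+N-a$ and $|X|\le a$, Equation~\ref{eq:share} and Reward Monotonicity give
\begin{equation}\label{eq:mean}
\E[h]=\frac{|X|}{|Y|}\,R(|Y|)\le\frac aN\,R(N)=u.
\end{equation}

Let $w$ be the amount that the contract pays $P$ and the validator together.
If the block starts with some $i\in X$, then $w\le v_i$ by Observation~\ref{obs}(c).
Any other block pays $P$ nothing, so $w\le s$ by Observation~\ref{obs}(a).
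Either way,
\begin{equation}\label{eq:joint}
w\le s+h.
\end{equation}
Nobody else bribes, so the revenues of $P$ and the validator add up to~$w$.
The validator keeps at least~$s$, as she could choose the Prrr block.
Hence $\rho\le w-s\le h$, and on a skip, where $w=0$, we have $\rho\le-s\le h-r$.
Therefore
\begin{equation}\label{eq:chain}
\begin{split}
\E[\rho]&\le\E[h]-r\Pr[\Skip]\\
&\le u-r\Pr[\Skip]\le u\Pr[\Stop],
\end{split}
\end{equation}
which is the claim.
\end{proof}

\subsection{Equilibrium Robustness}\label{sec:robust}

We assume Properties~\ref{prop:mono} and~\ref{prop:skip} throughout and keep the notation of the proof.
Participants who do not deviate follow a Prrr profile.

\subsubsection{Publisher Collusion and Sybil Attacks}

Theorem~\ref{thm:main} already rules out profitable coalitions of publishers.
A publisher who spreads her $a$ reports over several identities forms such a coalition.
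It earns at most $aR(N)/N$, which is her honest payoff under one identity.

\subsubsection{Publisher and Validator Collusion}

A colluding validator may also leak the random string.
The next statement is Lemma~3 of~\cite{prrr}.

\begin{corollary}
Suppose a set of publishers colludes with $V^1$ and learns the first string before publishing.
For every value of that string, no deviation raises the colluders' total expected revenue.
\end{corollary}

\begin{proof}
At most one value exceeds~$s$, so
\[
s+h=\max\bigl(\{s\}\cup\{v_i:i\in X\}\bigr).
\]
This quantity is nondecreasing in~$X$.
Its value $W\ge r$ when everything is published is exactly what the colluders earn by following the protocol.
A nonempty first block gives them at most $W$ by Equation~\ref{eq:joint}.
An empty one gives them nothing in step~1 and, by Theorem~\ref{thm:main}, at most $u\le r\le W$ afterwards.
\end{proof}

\subsubsection{Equilibrium Stability}

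The equality case of the proof shows that a publisher who faces competition cannot change anyone's revenue for free.

\begin{corollary}\label{cor:stable}
Suppose that $R(N)>0$, that $P$ owns $a<N$ reports, and that validators choose the Prrr block whenever it is a best response.
If a deviation by $P$ changes any participant's revenue with positive probability, then it strictly lowers the expected revenue of~$P$.
\end{corollary}

\begin{proof}
Since $a<N$, the set $Y$ is nonempty.
If a strategy earns~$u$, then all three inequalities in Equation~\ref{eq:chain} are tight for almost every action it takes in step~1.
As $u<r$, the third gives $\Pr[\Skip]=0$.
The second gives $|X|=a$, because otherwise $|X|/|Y|<a/N$ and Equation~\ref{eq:mean} is strict.
The first gives $\rho=h$ almost surely, so the validator earns $w-\rho\le s$.
The Prrr block is then a best response and carries no bribe, and she chooses it.
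Thus, almost surely, everyone receives the same revenue as without the deviation.
\end{proof}

Since $R(N)\ge R(1)=\E[v_i]-r$, the assumption $R(N)>0$ excludes only values that almost surely equal~$r$.
The assumption $a<N$ does not appear in the corresponding Lemma~4 of~\cite{prrr}, but it is needed.
Under the logarithmic value function, a sole publisher with two reports can withhold one and still earn $1/\lambda$, while the validator's expected revenue falls from $r+1/(2\lambda)$ to~$r$.
Theorem~\ref{thm:main} needs neither assumption.

\section{Conclusion}

Under Reward Monotonicity, a draw of the values is worth no more to a publisher than her honest payoff.
Under Skipping Resistance, discarding a draw costs at least that much.
Together they bound each step's revenue by the honest payoff times the step's stopping probability, and the equilibrium theorem of Chen et al.\ follows by summation.

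\end{document}
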